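# A Simpler Proof that Causal Constraints Models Capture Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blom, Bongers and Mooij (2019) proved that the equilibria of a dynamical system, under all perfect interventions, are the solutions of one Causal Constraints Model (CCM), whose construction commutes with interventions. We prove this from a single formula: the constraint on a state is that its asymptotic distance to the trajectory be zero. This distance is always defined, so the construction needs no equilibrium map, no separate treatment of non-convergence, and no assumption of global existence. We also shorten the proof of their companion result, that Structural Causal Models (SCMs) cannot represent the basic enzyme reaction, and show that the number of constraints cannot be reduced in general.

## 1 INTRODUCTION

The state in which a dynamical system comes to rest may depend both on where it starts and on which variables are held fixed. Mooij et al. (2013) derived SCMs for equilibria under stability assumptions that remove the first dependence. Blom et al. (2019) showed that an SCM need not exist without such assumptions. They introduced CCMs, and their main theorem (their Theorem 2) says that a CCM does exist.

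Their proof starts from the map that sends an initial state to its equilibrium. Because this map is only partially defined, several steps are needed to turn it into a constraint. They assume global solutions, isolate the set on which these converge, take the limit there, and attach an unsatisfiable equation on the complement. The two cases are then checked separately. Our proof takes the upper limit of a distance instead of comparing with a limit. An upper limit always exists, so these steps disappear, together with the hypothesis of the theorem.

We keep one idea of Blom et al.: each intervention target gets its own constraint, defined through the flow. Section 4 shows that no construction can use fewer nontrivial constraints in general. The quantity we use is known in fixed point theory as an asymptotic radius (Edelstein, 1972).

We know of no other proof of the theorem. The closest later result is Theorem 5.1 of Peters and Halpern (2021), by which a version of CCMs is as expressive as a direct specification of the outcomes of each intervention in each context. Those specifications are arbitrary, so the result does not provide the measurability required here. Mooij (2026) studies a graphical class of models between SCMs and CCMs. We use no result from any of these papers.

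### 1.1 STRUCTURAL CAUSAL MODELS

Let $\mathcal I=\{1,\dots,p\}$, with power set $\mathcal P(\mathcal I)$, and write $I^c=\mathcal I\setminus I$. All random variables live on one probability space.

An *SCM* has one measurable equation $X_i=F_i(\boldsymbol X,\boldsymbol E)$ for each $i\in\mathcal I$, where $\boldsymbol E$ is a tuple of exogenous random variables. Cycles are allowed. A random vector $\boldsymbol X$ *solves the SCM under* $\mathrm{do}(I,\boldsymbol\xi)$ if, almost surely, $\boldsymbol X_I=\boldsymbol\xi$ and the equations with $i\notin I$ hold.

### 1.2 DYNAMICAL SYSTEMS

A *dynamical system* $\mathcal D$ is an initial value problem
$$\dot{\boldsymbol X}(t)=\boldsymbol f(\boldsymbol X(t)),\qquad \boldsymbol X(0)=\boldsymbol E,$$
with $\boldsymbol f:\mathbb R^p\to\mathbb R^p$ locally Lipschitz and $\boldsymbol E$ a random vector. The *intervened system* $\mathcal D_{\mathrm{do}(I,\boldsymbol\xi)}$ has $f_i$ replaced by $0$ and $E_i$ by $\xi_i$ for every $i\in I$.

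Write $\varphi^I_t$, for $t\ge0$, for the flow of this modified vector field. By continuous dependence on initial values, $\varphi_t^I$ is defined on an open subset of $\mathbb R^p$ and is continuous there. The supplementary material recalls the proof of this textbook fact.

**Definition 1.** A random vector $\boldsymbol X$ is an *equilibrium solution* of $\mathcal D_{\mathrm{do}(I,\boldsymbol\xi)}$ if
$$\varphi^I_t(\boldsymbol\xi,\boldsymbol E_{I^c})\to\boldsymbol X\quad\text{as }t\to\infty,\quad\text{almost surely.}\tag{1}$$

A trajectory that blows up in finite time counts as not converging. Blom et al. assume that blow-up has probability zero under every intervention. In that case Definition 1 is their definition, written on the sample space.

## 2 THE ENZYME REACTION AS AN SCM

We begin with the negative result that motivates CCMs. The main theorem does not depend on it. The basic enzyme reaction has four concentrations and positive rate constants:
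$$\begin{aligned}
\dot S&=k_0-k_1SE+k_{-1}C, &\qquad \dot E&=-k_1SE+(k_{-1}+k_2)C,\\
\dot P&=k_2C-k_3P, & \dot C&=k_1SE-(k_{-1}+k_2)C.
\end{aligned}$$

**Theorem 1** (Blom et al., 2019). *Whatever the initial conditions, no SCM on $(S,E,C,P)$ has exactly the equilibrium solutions of this system as its solutions under every intervention.*

*Proof.* Suppose that one does. Put $a=k_1$ and $b=k_{-1}+k_2$, and let $\boldsymbol x_\lambda=(1,\lambda b,\lambda a,1)$ for $\lambda>0$. Hold $S=P=1$.

If $C$ is also held at $\lambda a$, then $\dot E=a(\lambda b-E)$. If instead $E$ is held at $\lambda b$, then $\dot C=b(\lambda a-C)$. Both systems converge to $\boldsymbol x_\lambda$, so $\boldsymbol x_\lambda$ satisfies the structural equations of both $E$ and $C$ almost surely. It therefore solves the SCM under $\mathrm{do}(S=1,P=1)$. This holds for $\lambda=1$ and for $\lambda=2$, but a trajectory has at most one limit. ∎

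Testing a structural equation by holding the other three variables fixed is an idea from the original proof. Combining two such tests is the reversibility principle of Galles and Pearl (1998), in the form given by Halpern (2000). The original proof also invokes the equilibrium of the unintervened nonlinear system, whose convergence is derived from the theory of cooperative systems. Here two scalar linear equations suffice.

## 3 CAUSAL CONSTRAINTS MODELS

We recall the definitions of Blom et al. (2019) and then prove their main theorem.

### 3.1 CCM SOLUTIONS AND INTERVENTIONS

**Definition 2.** A *CCM* $\mathcal M=(\mathbb R^p,\Phi,\boldsymbol E)$ consists of exogenous random variables $\boldsymbol E$ and a set $\Phi$ of *constraints* $(g,c,A)$. Here $g(\boldsymbol x,\boldsymbol e)$ is a measurable function into a standard measurable space, $c$ is a point of that space, and $A\subseteq\mathcal P(\mathcal I)$ is the *activation set*.

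A random vector $\boldsymbol X$ *satisfies* the constraint if $g(\boldsymbol X,\boldsymbol E)=c$ almost surely. It is a *solution* of $\mathcal M$ if it satisfies all constraints with $\emptyset\in A$.

**Definition 3.** The *intervened CCM* $\mathcal M_{\mathrm{do}(I,\boldsymbol\xi)}$ is formed by replacing each activation set $A$ with
$$A_{\mathrm{do}(I)}=\{T\setminus L: T\in A,\ L\subseteq I\subseteq T\},$$
discarding the constraints for which this is empty, and adding $(x_i,\xi_i,\mathcal P(\mathcal I\setminus\{i\}))$ for each $i\in I$.

We write $\mathcal M\equiv\mathcal M'$ if the two models have the same solutions under every intervention, including the empty one. The next lemma only unpacks Definition 3. For disjoint targets, its second part is Lemma 1 of Blom et al.

**Lemma 1.**

*(a) $\boldsymbol X$ solves $\mathcal M_{\mathrm{do}(I,\boldsymbol\xi)}$ if and only if $\boldsymbol X_I=\boldsymbol\xi$ almost surely and $\boldsymbol X$ satisfies all constraints of $\mathcal M$ with $I\in A$.*

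*(b) For dynamical systems and for CCMs, $\mathrm{do}(I,\boldsymbol\xi)$ followed by $\mathrm{do}(J,\boldsymbol\eta)$ equals $\mathrm{do}(I\cup J,(\boldsymbol\xi_{I\setminus J},\boldsymbol\eta))$.*

*Proof.* We have $A_{\mathrm{do}(I)}=\{B:B\cup I\in A\}$; for the inclusion $\supseteq$, take $T=B\cup I$ and $L=I\setminus B$. Setting $B=\emptyset$ gives (a).

Applying the formula twice gives $\{B:B\cup J\cup I\in A\}$. The formula also shows that the constraint added for $i\in I$ is discarded if $i\in J$ and unchanged otherwise. This proves (b) for CCMs. For systems it is immediate. ∎

### 3.2 EQUILIBRIUM CAUSAL MODELS

**Theorem 2** (Blom et al., 2019, here without assuming global existence). *To every dynamical system $\mathcal D$ one can assign a CCM $\mathcal M(\mathcal D)=(\mathbb R^p,\Phi,\boldsymbol E)$ such that, for all $I\subseteq\mathcal I$ and $\boldsymbol\xi\in\mathbb R^I$:*

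*(i) the solutions of $\mathcal M(\mathcal D)_{\mathrm{do}(I,\boldsymbol\xi)}$ are exactly the equilibrium solutions of $\mathcal D_{\mathrm{do}(I,\boldsymbol\xi)}$;*

*(ii) the assignment commutes with the intervention:*
$$\begin{array}{ccc}
\mathcal D&\longmapsto&\mathcal M(\mathcal D)\\
\downarrow&&\downarrow\\
\mathcal D_{\mathrm{do}(I,\boldsymbol\xi)}&\longmapsto&\mathcal M(\mathcal D_{\mathrm{do}(I,\boldsymbol\xi)})\equiv\mathcal M(\mathcal D)_{\mathrm{do}(I,\boldsymbol\xi)}.
\end{array}$$

*Proof.* Take $\Phi=\{(g_I,0,\{I\}):I\subseteq\mathcal I\}$, where
$$g_I(\boldsymbol x,\boldsymbol e)=\limsup_{t\to\infty,\ t\in\mathbb Q}\big\|\varphi^I_t(\boldsymbol x_I,\boldsymbol e_{I^c})-\boldsymbol x\big\|\ \in[0,\infty]\tag{2}$$
and the norm is read as $\infty$ after blow-up. Each of these countably many norms is continuous on an open set and infinite elsewhere, so $g_I$ is measurable.

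(i) By Lemma 1(a), $\boldsymbol X$ is a solution exactly when, almost surely, $\boldsymbol X_I=\boldsymbol\xi$ and $g_I(\boldsymbol X,\boldsymbol E)=0$. Since trajectories are continuous in $t$ and their $I$-coordinates are constant, this pair of conditions is equivalent to (1).

(ii) Apply any further intervention $\mathrm{do}(J,\boldsymbol\eta)$. By (i) and Lemma 1(b), the solutions of both models are then the equilibrium solutions of $\mathcal D_{\mathrm{do}(I\cup J,(\boldsymbol\xi_{I\setminus J},\boldsymbol\eta))}$. ∎

**Remark 1.** For comparison, the original constraint function is
$$\boldsymbol X^*(\boldsymbol z)\,\mathbf 1_{C_I}(\boldsymbol z)+(\boldsymbol x+\mathbf 1)\big(1-\mathbf 1_{C_I}(\boldsymbol z)\big)-\boldsymbol x,\qquad \boldsymbol z=(\boldsymbol x_I,\boldsymbol e_{I^c}),$$
where $C_I$ is the set of initial states whose trajectories converge and $\boldsymbol X^*$ is the limit map on $C_I$. Its measurability rests on that of three objects: the flow, $C_I$ and $\boldsymbol X^*$. Formula (2) involves only the flow.

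**Example 1.** Formula (2) handles multiple equilibria, blow-up and oscillation alike. For $\dot X=X(X-1)$, the value $g_\emptyset(x,e)$ is $|x|$ if $e<1$, is $|x-1|$ if $e=1$, and is $\infty$ if $e>1$. For the oscillator $\dot X_1=X_2$, $\dot X_2=-X_1$, it is $\|\boldsymbol x\|+\|\boldsymbol e\|$ in the Euclidean norm. This vanishes for some $\boldsymbol x$ only if the system starts at rest.

### 3.3 EXACT COMMUTATION

The original construction also commutes only up to $\equiv$. When $I\neq\emptyset$, one route through the diagram produces only singleton activation sets, while the other produces $\mathcal P(I)$. If identical constraints are wanted, it suffices to mark the variables that are already held fixed.

**Corollary 1.** *There is an assignment $\widehat{\mathcal M}$ satisfying (i) for which $\widehat{\mathcal M}(\mathcal D_{\mathrm{do}(I,\boldsymbol\xi)})$ and $\widehat{\mathcal M}(\mathcal D)_{\mathrm{do}(I,\boldsymbol\xi)}$ have identical constraints, evaluated on identical exogenous variables.*

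*Proof.* Let $K$ be the set of $i$ for which $f_i\equiv0$ and $E_i$ is a constant $\kappa_i$. Then $\mathcal D_{\mathrm{do}(K,\boldsymbol\kappa)}=\mathcal D$. Put $\widehat{\mathcal M}(\mathcal D)=\mathcal M(\mathcal D)_{\mathrm{do}(K,\boldsymbol\kappa)}$, which satisfies (i) by Theorem 2 and Lemma 1(b).

For $\mathcal D'=\mathcal D_{\mathrm{do}(I,\boldsymbol\xi)}$, the corresponding set is $K\cup I$, with values $\boldsymbol\zeta=(\boldsymbol\kappa_{K\setminus I},\boldsymbol\xi)$. The two models are therefore $\mathcal M(\mathcal D')_{\mathrm{do}(K\cup I,\boldsymbol\zeta)}$ and $\mathcal M(\mathcal D)_{\mathrm{do}(K\cup I,\boldsymbol\zeta)}$. They have the same added constraints. Both retain exactly the $g_J$ with $J\supseteq K\cup I$, with the same activation sets. These functions involve neither $\boldsymbol f_I$ nor $\boldsymbol e_I$, the only places where $\mathcal D$ and $\mathcal D'$ differ. ∎

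## 4 NUMBER OF CONSTRAINTS

Since $g_{\mathcal I}\equiv0$, the model of Theorem 2 has at most $2^p-1$ nontrivial constraints. One might hope for a further simplification, for instance with one constraint per variable. A fooling set argument, as used in communication complexity (Kushilevitz and Nisan, 1997), rules this out.

**Proposition 1.** *For every $p\geq1$ there is a dynamical system, with global solutions under all interventions, for which every CCM satisfying (i) has at least $2^p-1$ constraints.*

*Proof.* Let $I$ and $J$ range over the proper subsets of $\mathcal I$, and let $\mathbf 1_I\in\mathbb R^p$ be the indicator vector of $I$. Choose distinct numbers $c_I>0$, and let $Z$ be the set of points $c_I\mathbf 1_I$. Define
$$h(\boldsymbol x)=\min\{1,\operatorname{dist}(\boldsymbol x,Z)\},\qquad f_i(\boldsymbol x)=h(\boldsymbol x)\big(\max_jx_j-x_i\big),\qquad\boldsymbol E=\mathbf 0.$$
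This field is locally Lipschitz with linear growth, so all intervened systems have global solutions.

Put $\boldsymbol x^I=c_I\mathbf 1_{\mathcal I}$. Under $\mathrm{do}(J,\boldsymbol x^I_J)$ the system starts at $c_I\mathbf 1_J$.

- If $J=I$, this point lies in $Z$. The system stays there and does not converge to $\boldsymbol x^I$.
- If $J\neq I$ and $J\neq\emptyset$, the trajectory is $c_I\mathbf 1_J+u(t)\mathbf 1_{J^c}$, where $\dot u=h\cdot(c_I-u)$ and $u(0)=0$. Every point of the segment $0\le u\le c_I$ has largest coordinate $c_I$ and support $J$ or $\mathcal I$. The segment therefore misses $Z$, and $h$ has a positive minimum on it. Hence the system converges to $\boldsymbol x^I$.

Now take a CCM satisfying (i). By the first case and Lemma 1(a), the constant $\boldsymbol x^I$ violates some constraint whose activation set $A^I$ contains $I$. By the second case, $A^I$ contains no nonempty proper subset $J\ne I$. Of any two distinct proper subsets $I,J$, one, say $J$, is nonempty, and then $J\in A^J\setminus A^I$. These $2^p-1$ constraints are therefore distinct. ∎

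## 5 CONCLUSION

The statement that a trajectory converges to a given state is already a measurable constraint. Writing it as (2) proves the representation theorem of Blom et al. (2019) for every locally Lipschitz system, without first deciding whether or where a trajectory converges. As with their construction, evaluating the constraints requires the flow. Proposition 1 shows that smaller models must draw on special structure, such as the conservation laws used in their examples.

## Supplementary Material

### A Continuous dependence

We recall why the flow $\varphi_t$ of a locally Lipschitz field $\boldsymbol f$ is continuous on an open domain (see Hartman, 1964, Chapter V). This takes the place of the measurability result cited in the original proof.

Suppose that the solution from $\boldsymbol z$ exists on $[0,t]$. Choose a closed ball $B$ containing all points within distance $1$ of this arc, and let $\pi$ be the nearest-point projection onto $B$. The field $\boldsymbol f\circ\pi$ is globally Lipschitz, say with constant $L$. By the Picard–Lindelöf theorem and Grönwall's inequality, its solutions are global, and those from $\boldsymbol z$ and $\boldsymbol z'$ stay within $\exp(Lt)\|\boldsymbol z-\boldsymbol z'\|$ of each other on $[0,t]$.

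When this bound is below $1$, both solutions remain in $B$ and so solve the original equation. Thus $\varphi_t$ is defined near $\boldsymbol z$ and continuous at $\boldsymbol z$.

### B Equilibrium solutions

Blom et al. require the limit to exist for $\mathbb P^{\boldsymbol E}$-almost every initial value, and take its value at $\boldsymbol E$, up to null sets, as the equilibrium solution. This agrees with Definition 1. Indeed, by Cauchy's criterion at rational times, convergence is a Borel property of the initial value. It therefore holds $\mathbb P^{\boldsymbol E}$-almost everywhere exactly when it holds at $\boldsymbol E$ almost surely.
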